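# Systematic sampling and stochastically extremal order statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin, Sun and Wang (2026) characterized the marginal distributions for which some coupling makes the $k$-th order statistic smallest in stochastic order. Their proof uses Rüger's inequality and layered arrangements of events, and then reduces the claim to a theorem of Rychlik (1995) for modified marginals. We give a short, self-contained proof for arbitrary marginals and every rank. Necessity follows by recording which $k$ coordinates are the smallest. For sufficiency, we draw a target value, select at least $k$ coordinates by systematic sampling, and place them at or below the target. The sharp bound at a fixed threshold and Rychlik's theorem are consequences of this argument.

**Keywords:** order statistics, dependence uncertainty, stochastic order, systematic sampling.

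## 1 Introduction

In multi-marginal optimal transport, one optimizes a cost over all joint laws with prescribed marginals. The same problem arises in risk management when individual losses are well understood but their dependence is not (Rüschendorf, 2013). The optimizer usually changes with the objective. It is therefore useful to know when one coupling is extremal in stochastic order, since it then serves all monotone law-invariant objectives at once.

Let $\mathcal F=\mathcal F(F_1,\dots,F_n)$ consist of the random vectors $\mathbf X=(X_1,\dots,X_n)$ with marginal distribution functions (cdfs) $F_1,\dots,F_n$, and write $X_{(1)}\le\dots\le X_{(n)}$ for the sorted coordinates. For a fixed rank $k$, there are two basic questions.

(a) How large can $\mathbb P(X_{(k)}\le t)$ be at a given threshold $t$?

(b) For which marginals does one $\mathbf X\in\mathcal F$ maximize this probability for all $t$?

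The answer to (a) goes back to Rüger (1978). Question (b) was settled by Lin, Sun and Wang (2026, Theorem 4). This is the central result of their paper, and their sharpness criteria for the mean and Expected Shortfall rest on it.

Their proof has three stages. It identifies Rüger's bound with a function $G$ and attains it at each threshold by layered arrangements. It then shows that $G$ is attainable for the marginals $F_i$ exactly when it is attainable for the marginals $F_i\wedge G$. Finally, it applies the attainment theorem of Rychlik (1995) to these new marginals. The existence of the extremal coupling comes from that theorem, which is quoted without proof.

We replace all three stages by one construction (Lemma 2) and one counting relation, namely (4) below. The construction is short because it never has to make $X_{(k)}$ equal to a target. It only has to keep $X_{(k)}$ at or below the target, and the counting relation supplies the opposite inequality in law. The unselected coordinates therefore need no control. Applied to a point mass, the construction answers (a) (Proposition 1). Applied to $G$, it answers (b) (Theorem 1). The deepest result used is the Radon–Nikodym theorem.

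Section 2 contains the construction, and Section 3 treats one threshold. Section 4 proves the characterization and its counterpart for the stochastically largest order statistic. Section 5 concludes.

**Related literature.** Lai and Robbins (1976) studied stochastically largest maxima, and Caraux and Gascuel (1992) obtained sharp bounds for general ranks with identical marginals. Rychlik (1995) determined when the bound $1\wedge\frac1k\sum_iF_i$ is attained everywhere. Salako (2025) gives a constructive proof of the sharp bounds at a fixed threshold.

The ingredients of our proof have precedents. The selection rule is the systematic sampling of Madow (1949); at a single threshold, it amounts to the folding of intervals in Lin et al. (2026, Remark 4). Lemma 1 is a standard use of the distributional transform (Rüschendorf, 2009). The functions $F_i\wedge G$ come from Lin et al., and our counting relation is a variant of theirs. Their Appendix A also draws the value of the order statistic first, and completes the coupling by a decomposition theorem of Budish et al. (2013) and a weak limit.

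For the maximum, Ansari (2026) splits a prescribed law among the coordinates and finishes with quantile couplings, which is close in spirit to Lemma 2. Our comparison with Rychlik (1995) is based on the statement reproduced in Lin et al. (2026, Lemma 2). That statement already involves Radon–Nikodym densities, and we claim no priority for using them to select coordinates.

## 2 Technical tool: Systematic sampling

All random variables live on an atomless probability space, and relations between them hold almost surely. Monotonicity is meant in the weak sense. We fix $n\ge2$, a rank $k\in[n]=\{1,\dots,n\}$, and arbitrary cdfs $F_1,\dots,F_n$ on $\mathbb R$. We write $F^{-1}(u)=\inf\{x:F(x)\ge u\}$, with $\inf\varnothing=\infty$ and $\sup\varnothing=-\infty$. The relation $X\le_{\rm st}Y$ means that $\mathbb P(X\le t)\ge\mathbb P(Y\le t)$ for all $t$.

We first recall how stochastic order is turned into pointwise order.

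**Lemma 1.** *Let $Z$ take values in $(-\infty,\infty]$, and let $W\sim\mathrm U(0,1)$ be independent of $Z$. If a cdf $F$ satisfies $\mathbb P(Z\le t)\le F(t)$ for all $t\in\mathbb R$, then there is $X\sim F$ with $X\le Z$.*

*Proof.* Put $K(z)=\mathbb P(Z\le z)$ and $U=(1-W)K(Z-)+WK(Z)$. For $u\in(0,1)$, let $z\le\infty$ be the least point with $K(z)\ge u$. Then $U<u$ on $\{Z<z\}$, $U\ge u$ on $\{Z>z\}$, and $\mathbb P(U<u,\,Z=z)=u-K(z-)$. Hence $U$ is uniform, and $X=F^{-1}(U)$ has cdf $F$. Whenever $Z$ is finite, $U\le K(Z)\le F(Z)$, so $X\le Z$. ∎

In the next lemma, $\nu$ is the law of the target, and $\nu_i$ is the part of that law on which coordinate $i$ is selected. Inequalities between measures are meant on all Borel sets.

**Lemma 2.** *Let $\nu,\nu_1,\dots,\nu_n$ be Borel measures on $\mathbb R$ with $\nu(\mathbb R)\le1$. Suppose that*

$$
\nu_i\le\nu,\qquad \sum_{j=1}^n\nu_j\ge k\nu,\qquad \nu_i((-\infty,t])\le F_i(t) \tag{1}
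$$

*for all $i\in[n]$ and $t\in\mathbb R$. Then some $\mathbf X\in\mathcal F$ satisfies $\mathbb P(X_{(k)}\le t)\ge\nu((-\infty,t])$ for all $t\in\mathbb R$.*

*Proof.* The densities $w_i=\mathrm d\nu_i/\mathrm d\nu$ satisfy $0\le w_i\le1$ and $\sum_iw_i\ge k$ outside a $\nu$-null set. Set every $w_i$ equal to $1$ on that set and at $\infty$.

Take independent $T,V,W$, where $V,W\sim\mathrm U(0,1)$ and $T$ has law $\nu$ on $\mathbb R$, with any remaining mass at $\infty$. Define

$$
S_0=V,\qquad S_i=S_{i-1}+w_i(T),\qquad I_i=\lfloor S_i\rfloor-\lfloor S_{i-1}\rfloor\in\{0,1\}.
$$

Telescoping gives $\sum_iI_i=\lfloor S_n\rfloor\ge k$. Since $\mathbb E\lfloor V+s\rfloor=s$ for every real $s$, we also have $\mathbb E[I_i\mid T]=w_i(T)$.

Let $Z_i=T$ if $I_i=1$, and $Z_i=\infty$ otherwise. For $t\in\mathbb R$,

$$
\mathbb P(Z_i\le t)=\int_{(-\infty,t]}w_i\,\mathrm d\nu=\nu_i((-\infty,t])\le F_i(t).
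$$

Lemma 1 provides $X_i\sim F_i$ with $X_i\le Z_i$. At least $k$ of the $Z_i$ equal $T$, and so $X_{(k)}\le T$. ∎

## 3 The distribution bound at one threshold

Call $b\in[0,1]$ *feasible* for $\mathbf p\in[0,1]^n$ if $\sum_i(p_i\wedge b)\ge kb$, and let $b_k(\mathbf p)$ be the largest feasible value. Following Lin et al. (2026), we put $\mathbf p(t)=(F_1(t),\dots,F_n(t))$ and consider

$$
G(t)=b_k(\mathbf p(t)),\qquad G_i=F_i\wedge G,\qquad \tau=\inf\Big\{t\in\mathbb R:\sum_{i=1}^nF_i(t)\ge k\Big\}.
$$

The function $b_k$ is increasing and continuous. To see continuity, let $\mathbf p^j\to\mathbf p$. Every limit point of $b_k(\mathbf p^j)$ is feasible for $\mathbf p$. Conversely, for $0<\lambda<1$ we eventually have $\mathbf p^j\ge\lambda\mathbf p$, which makes $\lambda b_k(\mathbf p)$ feasible for $\mathbf p^j$. As $\min_iF_i\le G\le\sum_iF_i$, it follows that $G$ and all $G_i$ are cdfs.

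The value $1$ is feasible for $\mathbf p(t)$ exactly when $\sum_iF_i(t)\ge k$. Therefore

$$
G(t)=1\iff t\ge\tau. \tag{2}
$$

Moreover,

$$
\sum_{i=1}^nG_i(t)=kG(t)\qquad\text{for }t<\tau, \tag{3}
$$

because a strict inequality would leave room to increase the feasible value $G(t)<1$.

Now take any $\mathbf X\in\mathcal F$. Let $J$ be the random set of indices of its $k$ smallest coordinates, with ties broken by index, and put

$$
L(t)=\mathbb P(X_{(k)}\le t),\qquad L_i(t)=\mathbb P(X_{(k)}\le t,\ i\in J).
$$

Since $X_i\le X_{(k)}$ for $i\in J$, and $|J|=k$, we obtain the counting relation

$$
L_i\le F_i\wedge L\qquad\text{and}\qquad\sum_{i=1}^nL_i=kL. \tag{4}
$$

The known sharp bound is now immediate.

**Proposition 1.** *For each $t\in\mathbb R$, we have $\max_{\mathbf X\in\mathcal F}\mathbb P(X_{(k)}\le t)=G(t)$.*

*Proof.* By (4), $L(t)$ is feasible for $\mathbf p(t)$, so $L(t)\le G(t)$. For attainment, apply Lemma 2 to the point masses $\nu=G(t)\delta_t$ and $\nu_i=G_i(t)\delta_t$. ∎

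## 4 Stochastically extremal order statistics

When $\tau<\infty$, define

$$
m=1-G(\tau-),\qquad m_i=\big(F_i(\tau)-G_i(\tau-)\big)\wedge m,
$$

where $G_i(\tau-)=F_i(\tau-)\wedge G(\tau-)$. Then $0\le m_i\le m$, and by (2), $m$ is the jump of $G$ at $\tau$.

**Theorem 1** (Lin et al., 2026, Theorem 4). *Some $\mathbf X\in\mathcal F$ satisfies $X_{(k)}\le_{\rm st}Y_{(k)}$ for all $\mathbf Y\in\mathcal F$ if and only if*

*(i) each function $(G-F_i)_+=G-G_i$, $i\in[n]$, is increasing on $(-\infty,\tau)$; and*

*(ii) $\sum_{i=1}^nm_i\ge km$ whenever $\tau<\infty$.*

*Proof.* By Proposition 1, $\mathbf X$ has the stated property exactly when $L=G$.

*Necessity.* Suppose that $L=G$. By (4), $L_i\le G_i$ for every $i$. On $(-\infty,\tau)$, the two sides have the same sum over $i$ by (3) and (4), so $L_i=G_i$ there. Thus

$$
G(t)-G_i(t)=\mathbb P(X_{(k)}\le t,\ i\notin J),\qquad t<\tau,
$$

which is increasing in $t$. This proves (i).

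If $\tau<\infty$, then

$$
\mathbb P(X_{(k)}=\tau,\ i\in J)=L_i(\tau)-L_i(\tau-)\le F_i(\tau)-G_i(\tau-).
$$

The left side is also at most $\mathbb P(X_{(k)}=\tau)=m$, and hence at most $m_i$. Its sum over $i$ is $km$, which proves (ii).

*Sufficiency.* Let $\nu$ be the law with cdf $G$. Let $\nu_i$ be the restriction to $(-\infty,\tau)$ of the law with cdf $G_i$, plus the atom $m_i\delta_\tau$ if $\tau<\infty$. The first two inequalities in (1) hold on each part of the line.

- On $(-\infty,\tau)$, condition (i) gives $\nu_i\le\nu$, and (3) gives $\sum_i\nu_i=k\nu$.
- At a finite $\tau$, they read $m_i\le m$ and $\sum_im_i\ge km$, and the latter is (ii).
- On $(\tau,\infty)$, all the measures vanish.

For the third inequality, $\nu_i((-\infty,t])$ equals $G_i(t)\le F_i(t)$ if $t<\tau$, and equals $G_i(\tau-)+m_i\le F_i(\tau)\le F_i(t)$ if $t\ge\tau$.

Lemma 2 now gives $\mathbf X\in\mathcal F$ with $L\ge G$, and Proposition 1 forces $L=G$. ∎

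The criterion for a stochastically largest order statistic follows by changing signs, as in Lin et al. (2026, Proposition 11). Put

$$
H(t)=1-b_{n-k+1}(\mathbf 1-\mathbf p(t)),\qquad\sigma=\sup\Big\{t\in\mathbb R:\sum_{i=1}^nF_i(t)\le k-1\Big\}.
$$

**Proposition 2.** *Some $\mathbf X\in\mathcal F$ satisfies $Y_{(k)}\le_{\rm st}X_{(k)}$ for all $\mathbf Y\in\mathcal F$ if and only if*

*(iii) each function $(F_i-H)_+$, $i\in[n]$, is decreasing on $(\sigma,\infty)$; and*

*(iv) whenever $\sigma>-\infty$,*

$$
\sum_{i=1}^n\Big[\big((F_i(\sigma)\vee H(\sigma))-F_i(\sigma-)\big)\wedge H(\sigma)\Big]\ge(n-k+1)H(\sigma).
$$

*Proof.* Since $-X_{(k)}=(-\mathbf X)_{(n-k+1)}$, we apply Theorem 1 at rank $n-k+1$ to the marginals of $-\mathbf X$, marking the corresponding objects by hats. The definitions and the continuity of $b_{n-k+1}$ give

$$
\widehat F_i(-t)=1-F_i(t-),\qquad \widehat F_i((-t)-)=1-F_i(t),\qquad \widehat G((-t)-)=1-H(t),
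$$

and $\widehat\tau=-\sup\{t:\sum_iF_i(t-)\le k-1\}=-\sigma$.

The left limit of $(\widehat G-\widehat F_i)_+$ at $-t$ is therefore $(F_i(t)-H(t))_+$. A right-continuous function with left limits is increasing on an open interval exactly when its left-limit version is, so (i) becomes (iii). If $\sigma$ is finite, then $\widehat m=H(\sigma)$ and $\widehat m_i$ is the $i$-th summand in (iv), so (ii) becomes (iv). ∎

**Remark 1.** Rychlik's theorem is a special case of Theorem 1. It states that $F^\uparrow=1\wedge\frac1k\sum_iF_i$ is an attainable cdf of $X_{(k)}$ if and only if $\mathrm dF_i\le\mathrm dF^\uparrow$ on $(-\infty,\tau)$ for all $i$ and, when $\tau<\infty$, the jumps at $\tau$ satisfy

$$
\sum_{i=1}^n\big(\Delta F_i(\tau)\wedge\Delta F^\uparrow(\tau)\big)\ge k\,\Delta F^\uparrow(\tau).
$$

To derive it, note that $G\le F^\uparrow$, with equality everywhere exactly when $F_i\le F^\uparrow$ on $(-\infty,\tau)$ for all $i$. Attainability of $F^\uparrow$ forces this equality, and so does Rychlik's first condition. Once it holds, $G_i=F_i$, and (i) and (ii) are his two conditions.

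**Example 1.** Lemma 2 can also be used directly. If $F_1=\dots=F_n=F$, then $G=1\wedge(nF/k)$. Let $\nu$ have cdf $G$ and take $\nu_i=(k/n)\nu$. All of (1) holds, so a stochastically smallest $k$-th order statistic exists, whether or not $F$ has atoms.

## 5 Conclusion

The proof gives the conditions of Lin, Sun and Wang a direct meaning. Under an extremal coupling, $(G(t)-F_i(t))_+$ is, for $t<\tau$, the probability that $X_{(k)}\le t$ while coordinate $i$ is not among the $k$ smallest. It must therefore increase, which is condition (i). Condition (ii) says that the coordinates have enough mass left to cover the last atom of $G$ $k$ times. When both hold, Lemma 2 builds an extremal coupling explicitly from three independent random variables, for any $n$ and $k$.
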